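# An Exponential Gap between Singularity and Nonstationarity in Optimization with General Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for robust optimization algorithms state that a feasible limit point is either a Kuhn–Tucker point or singular. We ask whether a limit that is far from being a Kuhn–Tucker point must be markedly singular. For constraints with $L$-Lipschitz gradients, we measure singularity by $\kappa$, the upper limit of the distance to the feasible set divided by the square root of the constraint violation. At a local minimizer the relative Kuhn–Tucker residual is at most $\sqrt L\kappa$. At limits of sufficiently accurate stationary points of penalty functions it can be exponentially larger. With $m$ constraints, $n$ variables and $\nu=\min(m,n)$ large, the worst factor is $(2m/\nu)^{\Theta(\nu)}$. The lower bound holds at a limit of local minimizers of a problem with linear constraints and one quadratic constraint. With infinitely many constraints no finite factor exists. In that case an error bound with gauge $\omega$, where $\omega(t)$ and $t/\omega(t)$ are nondecreasing, forces all such limits to be stationary if and only if $\int_0^1\omega(t)t^{-3/2}dt<\infty$.

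**Key words.** constrained optimization, singular stationary point, error bound, lower bound

**AMS subject classifications.** 90C30, 90C46, 65K10

## 1. Introduction

Our subject is the problem

$$\min f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in E,\qquad c_i(x)\ge0,\ i\in I, \tag{1.1}$$

with $x\in R^n$ and $m$ constraints. Let $S$ be the feasible set, $g=\nabla f$, and $|\cdot|$ the Euclidean norm. The vector $c_-$ has components $c_i$ for $i\in E$ and $\min(0,c_i)$ for $i\in I$. The violation and its linear model are

$$h(x)=\|c(x)_-\|_\infty,\qquad \ell(x;d)=\|(c(x)+\nabla c(x)^Td)_-\|_\infty .$$

Liu and Yuan [11] analyze an SQP algorithm without a constraint qualification. Besides Kuhn–Tucker (K–T) points and infeasible stationary points, their analysis admits *singular stationary points*. These are feasible limits of infeasible points $v$ along which

$$Q(v,\Delta)=\min_{|d|\le\Delta}\ell(v;d)/h(v) \tag{1.2}$$

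tends to one. They take $\Delta=\infty$, while Yuan [15] had taken $\Delta=h(v)$.

Some bound on the step is needed. For $\min x$ s.t. $x^2=0$ we have $Q(v,\Delta)=\max(0,1-2\Delta/\sqrt{h(v)})$. The solution is not a K–T point, and (1.2) detects nothing once $\Delta\ge\sqrt{h(v)}/2$. We therefore measure singularity on the scale $\sqrt h$, by

$$\kappa(x^*)=\limsup_{v\to x^*,\ v\notin S}\frac{\operatorname{dist}(v,S)}{\sqrt{h(v)}}, \tag{1.3}$$

with $\kappa=0$ in the interior of $S$. Lemma 2.4 shows that, when $\kappa$ is small and positive, $\kappa\sqrt h$ is the order of the step bound at which the upper limit of (1.2) falls from nearly one to nearly zero. We measure nonstationarity by

$$\gamma(x^*)=\sup\{-g(x^*)^Tu:\ |u|\le1,\ \ell(x^*;tu)=0\text{ for some }t>0\}. \tag{1.4}$$

By duality, this is the least norm of the gradient of the Lagrangian over multipliers satisfying the sign and complementarity conditions.

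A quantitative form of the alternative "K–T or singular" would be

$$\gamma(x^*)\le C\sqrt L\,\kappa(x^*)\,|g(x^*)|, \tag{1.5}$$

where $L$ is a Lipschitz constant of the $\nabla c_i$. At a local minimizer, (1.5) holds with $C=1/\sqrt2$, because $h(x^*+tu)\le Lt^2/2$ for the directions in (1.4) and small $t$. An algorithm, however, delivers only a limit of approximately stationary points.

Let $C(m,n)$ be the least constant for which (1.5) holds at all limits, with $\kappa<\infty$, of penalty sequences (Definition 2.2, with $\sigma=1/(2m)$), in all problems with at most $m$ constraints and $n$ variables. Our main result is that, for $\nu=\min(m,n)\ge64$,

$$\frac1{110}\left\lfloor\frac{2m}{\nu}\right\rfloor^{\lfloor\nu/16\rfloor}\le C(m,n)\le C_0\,m\left(\frac{2em}{\nu}\right)^{\nu}, \tag{1.6}$$

where $C_0$ is an absolute constant. Thus a limit can have a residual of order one while its singularity is exponentially small, and it can be no smaller than that. We do not determine the constant in the exponent.

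The closest earlier results are qualitative. Andreani et al. [3] characterize, by a sequential condition, the points at which augmented Lagrangian limits must be K–T points. Andreani et al. [4] show that the Lipschitz error bound $\operatorname{dist}(\cdot,S)=O(h)$ is the weakest condition guaranteeing bounded multipliers; Kanzow and Krüger [8] study the composite setting. That error bound gives $\kappa=0$, so it is a special case of the situation covered by (1.6). Gfrerer [6] derives optimality conditions at degenerate local minimizers from higher-order subregularity. Levin, Kileel, and Boumal [10] study the loss of stationarity in the limit on sets of low-rank matrices. We know of no earlier lower bound of the type (1.6).

Our construction borrows the repeated folding of Ben-Tal and Nemirovski [5] and the recursion by minima and sums of Allamigeon et al. [1]. Using many constraints per level is familiar from deformed products [2]. The additional ingredient is a second, backward recursion that recovers a logarithm from the folded data. In the upper bound, the estimate at a single scale is a form of paraconvexity [12]. Bounding a sum over scales by a combinatorial count is in the spirit of [13, 14].

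Section 2 introduces penalty sequences. Sections 3 and 4 prove the two halves of (1.6). Section 5 treats infinitely many constraints.

## 2. Stationary properties of limit points

*Assumption* 2.1. The point $x^*$ is feasible. Near $x^*$, $f$ is continuously differentiable, and the gradients $\nabla c_i$ are uniformly bounded and Lipschitz with a common constant $L>0$.

This assumption is in force throughout. The function $\ell(x;\cdot)$ is convex, and for $x$ and $x+d$ near $x^*$,

$$|h(x+d)-\ell(x;d)|\le \tfrac L2|d|^2. \tag{2.1}$$

**Definition 2.2.** *A sequence $x_k\to x^*$ is a penalty sequence with parameter $\sigma>0$ if there are vectors $\lambda_k$, with $(\lambda_k)_i\ge0$ for $i\in I$, such that*

$$g(x_k)-\nabla c(x_k)\lambda_k\to0,\qquad (1+\|\lambda_k\|_1)\,\eta_k\to0, \tag{2.2}$$

*where $\eta_k=\max\{0,\ \lambda_k^Tc(x_k)+\sigma\|\lambda_k\|_1h(x_k)\}$.*

**Lemma 2.3.** *A sequence $x_k\to x^*$ is a penalty sequence with $\sigma=1/(2m)$ in each of the following cases.*

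(i) *Every $x_k$ is a K–T point.*

(ii) *$(1+r_k)\Delta_k\to0$, where $\Delta_k$ is the largest decrease, from $d=0$, of the exact penalty model*

$$g(x_k)^Td+\tfrac12d^TB_kd+r_k\|(c(x_k)+\nabla c(x_k)^Td)_-\|_p .$$

*Here $1\le p\le\infty$, $r_k>0$, and the $B_k$ are bounded and symmetric positive definite.*

(iii) *The gradient of the augmented Lagrangian at $x_k$ tends to zero, for penalty parameters $r_k\to\infty$ and bounded multiplier estimates $\bar\lambda_k$ that are nonnegative on $I$.*

*Proof.* In case (i), $\eta_k=0$. We omit $k$ in the other cases.

In case (ii), the minimizer $d$ has a multiplier $\lambda$, nonnegative on $I$ and of dual norm at most $r$, such that $g+Bd=\nabla c\,\lambda$ and $-\lambda^T(c+\nabla c^Td)=r\|(c+\nabla c^Td)_-\|_p$. Hence

$$\Delta=(r\|c_-\|_p+\lambda^Tc)+\tfrac12d^TBd .$$

Both terms are nonnegative, so $Bd\to0$. Since $\|\lambda\|_1\le mr$, we also have $\eta\le\Delta$, and (2.2) follows.

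In case (iii), the gradient is $g-\nabla c\,\lambda$, where $\lambda_i=\bar\lambda_i-rc_i$ on $E$ and $\lambda_i=\max(0,\bar\lambda_i-rc_i)$ on $I$. Then $\lambda^Tc=\lambda^T(\bar\lambda-\lambda)/r$ and $h\le|\lambda-\bar\lambda|/r$. Therefore

$$\lambda^Tc+\sigma\|\lambda\|_1h\le|\lambda|\,(3|\bar\lambda|-|\lambda|)/(2r).$$

The right side is positive only when $|\lambda|<3|\bar\lambda|$, and it is then $O(1/r)$. ∎

The next lemma relates (1.3) to (1.2). Its first part is the usual slope argument for Hölder error bounds; see [9].

**Lemma 2.4.** *Let $x^*$ be a boundary point of $S$. For $R>0$, let $Q^*(R)$ be the upper limit of $Q(v,R\sqrt{h(v)})$ as $v\to x^*$, $v\notin S$. If $\kappa(x^*)>0$, then $Q^*(R)\ge1-2R/\kappa(x^*)$. If $R>\kappa(x^*)$, then $Q^*(R)\le LR^2/2$.*

*Proof.* Let $0<\kappa<\kappa(x^*)$, and choose $z_k\to x^*$ with $\operatorname{dist}(z_k,S)>\kappa\sqrt{h(z_k)}$. Let $v_k$ minimize $\sqrt{h(v)}+|v-z_k|/\kappa$ over the ball $|v-z_k|\le\operatorname{dist}(z_k,S)$. Then $|v_k-z_k|\le\kappa\sqrt{h(z_k)}$. So $v_k$ is infeasible, lies inside the ball, and tends to $x^*$.

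For any $d$ and small $t>0$ we have $\sqrt{h(v_k+td)}\ge\sqrt{h(v_k)}-t|d|/\kappa$. Square this, apply (2.1) and convexity, and let $t\to0$. The result is

$$\ell(v_k;d)\ge h(v_k)-2\sqrt{h(v_k)}\,|d|/\kappa,$$

which proves the first claim. For the second, apply (2.1) to the step from $v$ to a nearest feasible point. ∎

## 3. The lower bound

Fix an even integer $q\ge4$ and an integer $K\ge1$, and put $\delta=(2/q)^K$. We first build a concave piecewise linear function $G(a,b,x)$ that approximates a multiple of $x\log(b/a)$ over a doubly exponential range.

Set $A_0=a$ and $B_0=b$. At level $j$, where $0\le j<K$, we use the following notation, suppressing its dependence on $j$:

$$R=q^{K-j-1},\qquad s_i=(2i-q)R,\qquad \mu_i=s_i-R,$$

$$\alpha_i=e^{s_i}A_j\ \ (1\le i\le q),\qquad \beta_i=e^{-s_i}B_j\ \ (0\le i<q),\qquad \alpha_0=\beta_q=0 .$$

The forward recursion, with $0\le i\le q$, is

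$$A_{j+1}=e^{-R}\min_{i\text{ even}}(\alpha_i+\beta_i),\qquad B_{j+1}=e^{-R}\min_{i\text{ odd}}(\alpha_i+\beta_i). \tag{3.1}$$

The backward recursion starts from $U_K^{+1}=U_K^{-1}=0$. For $\epsilon=\pm1$, it is

$$U_j^{\epsilon}=\min_{1\le i\le q}\left\{\epsilon\mu_ix+U_{j+1}^{(-1)^i\epsilon}+2(\alpha_{i-1}+\beta_i)\right\}. \tag{3.2}$$

Define $G(a,b,x)=q^{-K}U_0^{+1}$. Each linear form in (3.1)–(3.2) has nonnegative coefficients in every argument except $x$. Hence $G$ is continuous, concave, and nondecreasing in $a$ and $b$.

Write $[t]_R$ for the point of $[-R,R]$ nearest to $t$.

**Lemma 3.1.** *If $a,b>0$ and $0\le x\le\sqrt{ab}$, then*

$$\left|G(a,b,x)-q^{-K}x\left[\tfrac12\log(b/a)\right]_{q^K}\right|\le5\delta\sqrt{ab}. \tag{3.3}$$

*Proof.* Put $P_j=\sqrt{A_jB_j}$, $\theta_j=\frac12\log(B_j/A_j)$, and $\bar\theta_j=[\theta_j]_{q^{K-j}}$. At level $j$ the nonzero forms are $\alpha_i=P_je^{s_i-\theta_j}$ and $\beta_i=P_je^{\theta_j-s_i}$.

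Let $J_i=[s_{i-1},s_i]$ for $1\le i\le q$, with $J_1$ extended to $-\infty$ and $J_q$ to $+\infty$. Define the 1-Lipschitz function $Z$ by $Z(t)=(-1)^i(t-\mu_i)$ on $J_i$.

Suppose $\theta_j\in J_i$, and consider the indices $l$ with the parity of $i$. If $l\ge i$, then $\alpha_l\ge\alpha_i$. If $l\le i-2$, then $\theta_j\ge s_{i-1}$, so $\beta_l\ge P_je^{2R}\ge\alpha_i$. Also $\beta_i\le\alpha_i$. Thus the minimum of $\alpha_l+\beta_l$ over this parity lies in $[\alpha_i,2\alpha_i]$. Symmetrically, the minimum over the other parity lies in $[\beta_{i-1},2\beta_{i-1}]$. Consequently

$$1\le\frac{A_{j+1}}{P_je^{-Z(\theta_j)}}\le2,\qquad 1\le\frac{B_{j+1}}{P_je^{Z(\theta_j)}}\le2 .$$

Since $[Z(\theta_j)]_R=Z(\bar\theta_j)$, we obtain

$$x\le P_j\le2^j\sqrt{ab},\qquad |\bar\theta_{j+1}-Z(\bar\theta_j)|\le1. \tag{3.4}$$

For every $i$, the function $\mu_i+(-1)^iZ(t)-t$ is 2-Lipschitz and vanishes on $J_i$. Moreover, because $e^t\ge t$,

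$$\alpha_{i-1}+\beta_i\ge P_j\operatorname{dist}(\theta_j,J_i)\ge x\operatorname{dist}(\bar\theta_j,J_i).$$

It follows that each number

$$\epsilon x\left(\mu_i+(-1)^iZ(\bar\theta_j)\right)+2(\alpha_{i-1}+\beta_i) \tag{3.5}$$

is at least $\epsilon x\bar\theta_j$. If $\theta_j\in J_i$, then $\bar\theta_j\in J_i$ and $\alpha_{i-1}+\beta_i\le2P_j$, so (3.5) is at most $\epsilon x\bar\theta_j+4P_j$.

Let $E_j=\max_\epsilon|U_j^\epsilon-\epsilon x\bar\theta_j|$. By (3.4), the $i$th form in (3.2) differs from (3.5) by at most $E_{j+1}+x$. Hence $E_j\le E_{j+1}+5P_j$. Since $E_K\le x$, summation gives $E_0\le5\cdot2^K\sqrt{ab}$, which is (3.3). ∎

**Lemma 3.2.** *Suppose that $\delta\le1/10$ and $x\ge0$.*

(i) *If $a>0$, $a\ge\sqrt2\,e^{q^K}x$ and $0\le ab\le2x^2$, then $G(a,b,x)\le0$. Also $G(a,0,x)\le0$ for every $a\ge0$.*

(ii) *There is $b_0>0$ with $G(0,b_0,1)\ge1/2$.*

(iii) *For $a>0$ and $\eta>0$, the function $\Phi(t)=G(a,t/a,x)$ satisfies*

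$$0\le\Phi(2x^2+\eta)-\Phi(2x^2)\le20\,\delta\sqrt\eta .$$

*Proof.* By continuity we may assume $x>0$.

(i) Monotonicity and (3.3) give $G(a,b,x)\le G(a,2x^2/a,x)\le-x+5\sqrt2\,\delta x\le0$. The second assertion follows by increasing $a$.

(ii) Let $a=0$ and $x=1$. Since $q$ is even, every $A_j$ is zero and every $B_j$ is a positive multiple of $b$. By backward induction, for large $b$ each minimum in (3.2) is attained at $i=q$, and $U_j^\epsilon=\epsilon(q^{K-j}-1)$. Thus $G(0,b,1)=1-q^{-K}$.

(iii) For $x^2\le t_1\le t_2$, (3.3) gives

$$\Phi(t_2)-\Phi(t_1)\le q^{-K}x\log(\sqrt{t_2}/x)+10\delta\sqrt{t_2}\le11\delta\sqrt{t_2}.$$

If $\eta\ge x^2$, the required difference is therefore at most $11\delta\sqrt{3\eta}$. If $\eta<x^2$, concavity bounds it by

$$\frac{\eta}{x^2}\left(\Phi(2x^2)-\Phi(x^2)\right)\le11\sqrt2\,\delta\,\frac\eta x\le11\delta\sqrt{2\eta}.$$

The lower bound is monotonicity. ∎

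We now turn $G$ into linear constraints. Regard $A_j,B_j$ for $1\le j<K$ and $U_j^{\pm1}$ for $0\le j<K$ as independent variables, collected in $\zeta\in R^{4K-2}$. Require each of them to be at most every linear form in its defining minimum, and add $y+q^{-K}U_0^{+1}\ge0$. Call this system $\Sigma(a,b,x,y)$. By induction, every solution is componentwise at most the vector given by (3.1)–(3.2). Therefore

$$\Sigma(a,b,x,y)\text{ has a solution}\iff y+G(a,b,x)\ge0. \tag{3.6}$$

*Example* 3.3. Given $M>0$, consider the problem in the variables $X=(x,y,w,\xi,z)\in R^{4K+2}$:

$$\min\ y \tag{3.7}$$

$$\text{s.t.}\quad x\ge0,\quad 0\le\xi\le\delta^2w,\quad M^2z\text{ solves }\Sigma(w/M,M\xi,x,y), \tag{3.8}$$

$$2x^2-w\xi\ge0. \tag{3.9}$$

There are $(K-1)(q+1)+2qK+5\le4qK$ constraints. Those in (3.8) define a polyhedral cone $\Gamma$. Assumption 2.1 holds with $L=4$, and $|g|=1$. We write $e_y$ and $e_w$ for the coordinate vectors of $y$ and $w$.

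We use Hoffman's lemma [7]: the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation, and the constant depends only on the coefficient matrix.

**Theorem 3.4.** *Let $\delta=(2/q)^K\le1/10$, and let $M$ be sufficiently large. Every point $we_w$ with $w>0$ is a local minimizer and a K–T point of (3.7)–(3.9). At their limit, the origin,*

$$\gamma(0)\ge2/5,\qquad \kappa(0)\le22\,(2/q)^K .$$

*Proof.* The point $we_w$ is feasible, since $\zeta=0$ solves $\Sigma(a,0,0,0)$ for $a\ge0$. At nearby feasible points, $a=w/M$ is bounded away from zero, $x$ is small, and $b=M\xi$ satisfies $ab\le2x^2$. Lemma 3.2(i) and (3.6) give $y\ge0$, so $we_w$ is a local minimizer.

The constraints linearized at $we_w$ define $\Gamma\cap\{\xi=0\}$. On this set $y\ge0$, again by Lemma 3.2(i). Linear programming duality now supplies K–T multipliers.

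At the origin the linearized constraints define $\Gamma$. By Lemma 3.2(ii), the system $\Sigma(0,b_0,1,-\frac12)$ has a solution $\zeta^0$, which remains a solution when $a$ is increased. Thus

$$\left(1,\ -\tfrac12,\ \frac{b_0}{M\delta^2},\ \frac{b_0}M,\ \frac{\zeta^0}{M^2}\right)\in\Gamma .$$

As $M\to\infty$, the rate of decrease of $y$ along the corresponding unit vector tends to $1/\sqrt5>2/5$. This proves the bound on $\gamma(0)$.

To bound $\kappa(0)$, first let $X\in\Gamma$ with $\eta=w\xi-2x^2>0$. Put $\xi'=2x^2/w$. The difference $\xi-\xi'$ equals $\eta/w$ and is at most $\delta^2w$. Hence

$$0<\xi-\xi'\le\delta\sqrt\eta .$$

With $a=w/M$, put $y'=y+G(a,M\xi,x)-G(a,M\xi',x)$. Lemma 3.2(iii) gives

$$0\le y'-y\le20\,\delta\sqrt\eta .$$

By (3.6), the system $\Sigma(a,M\xi',x,y')$ is consistent. Increasing $y$ only relaxes $\Sigma$, so $M^2z$ violates this system by at most a constant times $M(\xi-\xi')$. Hoffman's lemma gives a solution $M^2z'$ with

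$$|z'-z|\le H(\xi-\xi')/M,$$

where $H$ depends only on $q$ and $K$. Take $M\ge H$. The point $(x,y',w,\xi',z')$ is feasible, so $\operatorname{dist}(X,S)\le22\delta\sqrt\eta$.

Finally, let $X\to0$ be arbitrary. By Hoffman's lemma, some point of $\Gamma$ lies within $O(h(X))$ of $X$. The gradient of (3.9) vanishes at the origin, so this point violates (3.9) by at most $(1+o(1))h(X)$. Therefore $\operatorname{dist}(X,S)\le(22\delta+o(1))\sqrt{h(X)}$. ∎

After a small change of the objective, the origin is also the limit of an actual run of the algorithm in [11].

**Corollary 3.5.** *In Theorem 3.4, replace the objective by $y+w^2/4$, which changes neither $\gamma(0)$ nor $\kappa(0)$. Start Algorithm 2.1 of [11] at $e_w$, with every Hessian approximation equal to the identity. Its iterates form a penalty sequence converging to the origin.*

*Proof.* At a feasible point that algorithm keeps its penalty parameter and solves the usual SQP subproblem. At $we_w$, Theorem 3.4 provides $\lambda\ge0$ with $\nabla c\,\lambda=e_y$ and $\lambda^Tc=0$. The step $d=-(w/2)e_w$ satisfies the linearized constraints, $g+d=\nabla c\,\lambda$, and $\lambda^T(c+\nabla c^Td)=0$. It therefore solves the subproblem.

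For $0<t\le1$ the trial point is feasible, and the objective changes by $t(1-t/4)g^Td$. The Armijo constant in [11] is less than $1/2$, so the first trial step is accepted and $w$ decreases geometrically. Finally, $g-\nabla c\,\lambda=(w/2)e_w\to0$ and $\eta_k=0$. ∎

## 4. The upper bound

The first two lemmas do not depend on the number of constraints.

**Lemma 4.1.** *Let $x^*$ be the limit of a penalty sequence with parameter $\sigma$, and let $\kappa(x^*)<\infty$. Let $|u|=1$ and $\rho>0$. Suppose that $\operatorname{dist}(p+tu,S)\le\beta t$ for all $p\in S$ near $x^*$ and all $t\in(0,\rho]$. Then*

$$-g(x^*)^Tu\le\left(\beta+\kappa(x^*)\sqrt{2L/\sigma}\right)|g(x^*)| .$$

*Proof.* Take $\kappa>\kappa(x^*)$ and put $\beta'=\beta+\kappa\sqrt{2L/\sigma}$. It suffices to prove $-g(x^*)^Tu\le\beta'|g(x^*)|$, and we may assume $\beta'<1$. Define

$$\Lambda_k=1+\|\lambda_k\|_1,\qquad s_k=\frac{\sqrt{\Lambda_k\eta_k+1/k}}{\Lambda_k},\qquad t_k=\sqrt{s_k^2+\frac{\sigma h(x_k)}{2L}} .$$

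By (2.2), the quantities $\Lambda_ks_k$, $\eta_k/s_k$ and $t_k$ tend to zero.

Apply the hypothesis at a feasible point nearest to $x_k$. For large $k$ this gives a feasible point $x_k+t_ku_k$ with $|u_k-u|\le\beta'$. Since $|u_k|\le2$,

$$\begin{aligned}0\le\lambda_k^Tc(x_k+t_ku_k)&\le\lambda_k^Tc(x_k)+t_k(\nabla c(x_k)\lambda_k)^Tu_k+2L\|\lambda_k\|_1t_k^2\\&\le\eta_k+2L\Lambda_ks_k^2+t_k(\nabla c(x_k)\lambda_k)^Tu_k .\end{aligned}$$

Divide by $t_k\ge s_k$ and let $k\to\infty$. We obtain $0\le g(x^*)^Tu+\beta'|g(x^*)|$. ∎

For a unit vector $u$ admissible in (1.4) and a point $p\in S$, define

$$P(t)=\{v:\ \ell(p;tv)\le2Lt^2\},\qquad D(t)=\operatorname{dist}(u,P(t)).$$

The set $P(t)$ is closed and convex and contains $0$, so $D(t)\le1$.

**Lemma 4.2.** *Suppose that $\operatorname{dist}(x,S)\le\omega(h(x))$ near $x^*$, where $\omega$ is nondecreasing and $\varepsilon(t):=\omega(5Lt^2)/t\le1$ for small $t$. For every sufficiently small $\rho>0$, and all $p\in S$ sufficiently near $x^*$, we have $D(\rho)=0$ and*

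$$D(t')\le D(t)+\varepsilon(t')\qquad(0<t/2\le t'\le t\le\rho), \tag{4.1}$$

$$\operatorname{dist}(p+tu,S)\le(D(t)+\varepsilon(t))\,t\qquad(0<t\le\rho). \tag{4.2}$$

*Proof.* For small $\rho$ we have $\ell(x^*;\rho u)=0$. By continuity in $p$, $u\in P(\rho)$ when $p$ is near $x^*$.

Let $v$ be the projection of $u$ on $P(t)$. Then $|v|\le1$. Convexity gives $\ell(p;t'v)\le2Ltt'\le4Lt'^2$, so $h(p+t'v)\le5Lt'^2$ by (2.1). Hence there is a feasible point $p+t'v'$ with $|v'-v|\le\varepsilon(t')$. Since $|v'|\le2$, (2.1) shows that $v'\in P(t')$. This proves (4.1). The same construction with $t'=t$ proves (4.2). ∎

When $\varepsilon$ is constant, iterating (4.1) gives a bound that grows like $\varepsilon\log(\rho/t)$. The next lemma replaces the logarithm by a count of active sets.

**Lemma 4.3.** *In Lemma 4.2, suppose that $\varepsilon$ is constant and that there are at most $m$ constraints and $n$ variables. Put $N=m(2em/\nu)^\nu$. Then $D(t)\le C_1N\varepsilon$ on $(0,\rho]$, where $C_1$ is an absolute constant.*

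*Proof.* The set $P(t)$ is described by at most $2m$ inequalities $a_j^Tv\ge b_j/t-2Lt$, whose normals have rank at most $\nu$. The number of linearly independent sets $J$ of normals is at most

$$\sum_{j\le\nu}\binom{2m}{j}\le(2em/\nu)^\nu .$$

For each $J$, project $u$ on the affine set where the inequalities in $J$ hold with equality. The coordinates of this point, its multipliers, and the slacks of the other inequalities all lie in $\operatorname{span}\{t^{-1},1,t\}$. The point is the projection on $P(t)$ whenever these multipliers and slacks are nonnegative. By Carathéodory's theorem, for each $t$ this holds for some $J$.

Each multiplier or slack either vanishes identically or has at most two positive zeros. Cutting $(0,\rho]$ at all these zeros produces at most $5N$ intervals. On each of them, including its positive endpoints, one set $J$ is valid throughout. There $D^2$ agrees with an element of

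$$\mathcal F=\operatorname{span}\{t^{-2},t^{-1},1,t,t^2\}.$$

A nonconstant element of $\mathcal F$ has at most four positive critical points. After further cuts we have at most $25N$ intervals, on each of which $D^2$ is also monotone.

For $F\in\mathcal F$, let $F_0$ be its constant coefficient. The oscillation over $[1,2]$ is a norm on the finite-dimensional space $\{F:F_0=0\}$. Dilations of $t$ preserve both $\mathcal F$ and $F_0$. Hence there is an absolute constant $C_2\ge1$ such that

$$|F(t)-F_0|\le C_2\operatorname*{osc}_{[a,2a]}F\qquad(a>0,\ a\le t\le2a). \tag{4.3}$$

Let $D^*=\sup_{(0,\rho]}D$, and consider one of the intervals on which $D^2$ is nonincreasing. By (4.1), its oscillation is at most $2D^*\varepsilon$ on every subinterval whose endpoints have ratio at most two. If the whole interval has a larger ratio, each of its points lies in a subinterval $[a,2a]$, and (4.3) applies. In both cases $D^2$ drops by at most $4C_2D^*\varepsilon$ over the whole interval.

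Summing these drops between $t$ and $\rho$, and using $D(\rho)=0$, we get $D(t)^2\le100\,C_2ND^*\varepsilon$. Taking the supremum over $t$ gives $D^*\le100\,C_2N\varepsilon$. ∎

**Theorem 4.4.** *The upper bound in (1.6) holds for all $m,n\ge1$. The lower bound holds for $\nu\ge64$. In particular, $\log C(m,n)=\Theta(\nu\log(2m/\nu))$ uniformly for all sufficiently large $\nu$.*

*Proof.* Take $\kappa>\kappa(x^*)$ and $\omega(t)=\kappa\sqrt t$, so that $\varepsilon=\kappa\sqrt{5L}$. If $\varepsilon>1$, then trivially $\gamma(x^*)\le\varepsilon|g(x^*)|$. Otherwise Lemmas 4.2 and 4.3 show that each unit vector in (1.4) satisfies the hypothesis of Lemma 4.1 with $\beta=(C_1N+1)\varepsilon$. Since $\sqrt{2/\sigma}=2\sqrt m\le2N$, letting $\kappa\downarrow\kappa(x^*)$ proves the upper bound.

For the lower bound, take $K=\lfloor\nu/16\rfloor$ and $q=2\lfloor2m/\nu\rfloor$. Then $4qK\le m$, $4K+2\le n$, and $\delta\le1/16$. Theorem 3.4 and Lemma 2.3(i) give $2/5\le44\,\delta\,C(m,n)$, as required.

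The last assertion follows from $m\le(2m/\nu)^\nu$ and $\lfloor2m/\nu\rfloor\ge(2m/\nu)^{1/2}$. ∎

For fixed $n\ge6$, the same example and upper bound show that $C(m,n)$ grows at least like $m^{\lfloor(n-2)/4\rfloor}$ and at most like $m^{n+1}$.

The second condition in (2.2) cannot be dropped, and not every SQP run satisfies it. For $\min x$ s.t. $x^2\ge0$, the SQP step with unit Hessian approximation is $-x/2$ when $0<x\le2$. The iterates tend to the origin, where $\kappa=0$ and $\gamma=1$.

## 5. Infinitely many constraints

We now allow $E\cup I$ to be infinite. Assumption 2.1 is retained, $h$ and $\ell$ are defined with the supremum norm, and the multipliers in Definition 2.2 have finite support. Stationarity means $\gamma(x^*)=0$. Lemmas 4.1 and 4.2 hold with the same proofs.

A *gauge* is a function $\omega$ with $\omega(0)=0$ that is positive on $(0,\infty)$ and for which $\omega(t)$ and $t/\omega(t)$ are nondecreasing.

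**Theorem 5.1.** *For a gauge $\omega$, the following statements are equivalent.*

(i) *$\int_0^1\omega(t)\,t^{-3/2}\,dt<\infty$.*

(ii) *In every such problem, $\gamma(x^*)=0$ whenever $x^*$ is the limit of a penalty sequence, with any $\sigma>0$, and $\operatorname{dist}(x,S)=O(\omega(h(x)))$ near $x^*$.*

*Proof.* Assume (i), and absorb the constant of the error bound into $\omega$. In the notation of Lemma 4.2, the integral $T(\rho)=\int_0^{2\rho}\varepsilon(s)\,ds/s$ is finite. Since $\omega$ is nondecreasing,

$$\varepsilon(t)\le2\int_t^{2t}\varepsilon(s)\,\frac{ds}s .$$

Thus $\varepsilon(t)\to0$ and $\kappa(x^*)=0$. Applying (4.1) along $t,2t,4t,\ldots$ gives $D(t)\le2T(\rho)$. By (4.2), Lemma 4.1 applies with $\beta=4T(\rho)$. Letting $\rho\to0$ proves (ii).

Now suppose that (i) fails. The function $p(\tau)=\omega(\tau^2)/\tau^2$ is nonincreasing and is not integrable at zero. For each $k\ge1$ we can therefore choose $0<a_k<b_k$ with $p(b_k)\ge k^2$ and $\int_{a_k}^{b_k}p=2$. Put

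$$\theta_k(\tau)=\tfrac12\int_\tau^{b_k}p\quad(a_k\le\tau\le b_k),\qquad\theta_k(\tau)=0\quad(\tau>b_k).$$

Let $\chi:R\to[0,1]$ be smooth with compact support, equal to zero near $0$ and to one near $1$. In $R^3$, minimize $2y-x$ subject to $x\ge0$, $y\ge0$, and

$$x^2+\frac{y-\chi(kw)\theta_k(\tau)x}{p(\tau)}\ge0,\qquad k\ge1,\quad a_k\le\tau\le b_k. \tag{5.1}$$

Assumption 2.1 holds at the origin, because $p(\tau)\ge k^2$ and $0\le\theta_k\le1$ in (5.1).

At $(x,y,w)=(0,0,1/k)$, the constraint with index $(k,a_k)$ is active, and its gradient is a positive multiple of $(-1,1,0)$. Since $g=2(-1,1,0)+(1,0,0)$, these are K–T points, and they form a penalty sequence tending to the origin. At the origin the linearized constraints reduce to $x,y\ge0$, so $\gamma(0)\ge1$.

It remains to verify the error bound. Let $(x,y,w)$ have violation $h\in(0,1]$, and note that $h\le\omega(h)/\omega(1)$. If $x\le0$, the feasible point $(0,\max(y,0),w)$ is within distance $2h$.

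Let $x>0$, fix $k$, and put $\psi(\tau)=\chi(kw)\theta_k(\tau)x-x^2p(\tau)$. Constraint (5.1) reads $y\ge\psi(\tau)$. By the definition of $h$,

$$\psi(\tau)\le y+h+hp(\tau)\qquad\text{for all }\tau\ge a_k, \tag{5.2}$$

where for $\tau>b_k$ we use $y\ge-h$. We claim that

$$\psi(\tau)\le y+h+\tfrac52\omega(h)\qquad(a_k\le\tau\le b_k). \tag{5.3}$$

Let $s=\sqrt h$, so that $hp(s)=\omega(h)$. If $p(\tau)\le2p(s)$, then (5.3) follows from (5.2). Otherwise $\tau<s$, and

$$\psi(\tau)-\psi(s)\le\frac x2\int_\tau^sp-x^2p(\tau)+x^2p(s). \tag{5.4}$$

If $x>s$, the integral is at most $xp(\tau)$, so the right side of (5.4) is negative. If $x\le s$, we use $p(t)\le\omega(h)/t^2$ for $t\le s$ to obtain

$$\int_\tau^sp\le xp(\tau)+\int_x^sp\le xp(\tau)+\omega(h)/x .$$

The right side of (5.4) is then at most $\frac32\omega(h)$. In both cases, (5.2) applied at $s$ gives (5.3).

The bound (5.3) is uniform in $k$. Increasing $y$ by $h+\frac52\omega(h)$ therefore gives a feasible point, and (ii) fails. ∎

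For example, a gauge equal to $\sqrt t/(\log(1/t))^{a}$ for small $t$ forces stationarity exactly when $a>1$. Taking $a=1$ gives a limit of K–T points with $\kappa=0$ and $\gamma\ge1$. Hence (1.5) holds with no finite constant when there are infinitely many constraints.
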